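# Finite-Sample Admissibility of Product-Limit Quantiles, and a Stein Effect for the Sample Quartiles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether, at a fixed sample size, any estimator can improve on the product-limit (PL) quantile in mean squared error for every lifetime distribution. If the censoring distribution is unrestricted, none can: any number of PL quantiles are jointly admissible, even over finite Weibull mixtures. If a two-sided bound is known for the ratio of the censoring probabilities of two separated intervals, a single PL quantile is inadmissible for n ≥ n₀(p), and n ≥ 11 suffices for the median. If the censoring distribution is known and continuous, an explicit estimator is never worse for continuous lifetimes and gains at least a multiple of n⁻² at regular distributions. Without censoring there is a Stein effect. One or two sample quantiles are admissible, but three with separated, nonextreme ranks are not. In particular, for every n ≥ 7 the three sample quartiles are beaten at every nondegenerate distribution at which their risk is finite.

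*Key words:* Right-censoring; Percentiles; Admissibility; Kaplan–Meier estimator; Stein effect.

## 1. INTRODUCTION

Percentiles of a lifetime distribution are usually read from the product-limit (PL) estimator of Kaplan and Meier (1958). The estimate then jumps from one observed time to another, and many smoother alternatives have been proposed in the hope of a smaller mean squared error (MSE). Since the lifetime distribution is unknown, one would like an alternative that is never worse.

Padgett (1986) smoothed the PL quantile function, and Padgett and Thombs (1988) inverted a smoothed PL distribution function. The simulations of the latter authors found, in nearly every case, a range of bandwidths that beat the PL quantile. The range depended on the distribution, however, and neither smoother was uniformly better than the other. The theory for such comparisons is asymptotic and assumes smoothness (Azzalini, 1981; Falk, 1984; Xiang, 1995). It does not say whether uniform improvement is possible at a given sample size.

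Exact results mostly concern distribution functions. Cohen and Kuo (1985) proved the admissibility of the sample distribution function, and Meeden, Ghosh, Srinivasan and Vardeman (1989) that of the PL survival curve, in models containing the discrete distributions. Brown (1988) studied the sample median under invariant loss in discrete problems. Inadmissibility was found by Yu (1989) for the sample distribution function under an invariant loss, by Phadia and Yu (1991) for the PL curve under integrated loss on a restricted parameter space, and by Zidek (1971) for estimators of a normal quantile. These results do not cover nonparametric quantile estimation under squared error.

This paper shows that the answer for quantiles depends on what is known about the censoring and on how many quantiles are estimated. With unrestricted censoring no improvement exists. A mild restriction on the censoring makes even one PL quantile inadmissible. For complete or Type II censored samples the critical number of quantiles is three, as it is for normal means (Stein, 1956), although no assumption is made on the distribution. The gains established are small, and the estimators are offered to settle the question, not as practical smoothers.

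Notation is fixed in Section 2. Random censorship is treated in Section 3, and complete and Type II censored samples in Section 4. The proofs are in the Appendix.

## 2. NOTATION AND PRELIMINARIES

The lifetimes $X_1^0,\dots,X_n^0$ are independent with distribution function $F$ on $[0,\infty)$. Under random censorship, the censoring times $U_1,\dots,U_n$ form an independent sample from $H$. One observes $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1\{X_i^0\le U_i\}$. Write $S=1-F$, $G=1-H$ and $Q(p)=\inf\{t:F(t)\ge p\}$. For an interval $I$, write $H(I)=P(U_1\in I)$.

If $d(u)$ items fail at time $u$ out of $Y(u)$ at risk, the PL survival curve is $\prod_{u\le t}\{1-d(u)/Y(u)\}$. As in Efron (1967), it is set to zero from the largest observation on. The PL quantile $\hat Q_n(p)$ is the first time at which the curve is at most $q=1-p$.

Fix levels $0<p_1<\dots<p_m<1$. Let $\xi$ and $\hat Q$ be the vectors with coordinates $Q(p_j)$ and $\hat Q_n(p_j)$; subscripts are dropped when $m=1$. The risk of an estimator $T$ is
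$$\mathrm{MSE}(T)=E|T-\xi|^2=\sum_{j=1}^m E(T_j-\xi_j)^2 .$$
We call $\hat Q$ *inadmissible* in a model if some $T$ has no larger risk throughout the model and smaller risk somewhere. The improvements below are stated for distributions with $\mathrm{MSE}(\hat Q)<\infty$, since no estimator can be worse at the others. They rest on the identity
$$\mathrm{MSE}(\hat Q+\epsilon\phi)-\mathrm{MSE}(\hat Q)=2\epsilon E\langle\phi,\hat Q-\xi\rangle+\epsilon^2E|\phi|^2. \tag{2.1}$$
Some corrections $\phi$ treat the last one or two observations specially. Averaging over the orderings of the sample removes this asymmetry and does not increase the risk.

A class of densities on $[0,\infty)$ is *rich* if every density with bounded support is a limit of its members in the norm $\int(1+t^2)|f(t)|\,dt$. The infinitely differentiable densities form a rich class. So do the finite Weibull mixtures and the finite gamma mixtures, since these scale families become approximate identities as the shape parameter grows.

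## 3. SOME RESULTS FOR RANDOM CENSORSHIP

The case in which nothing is known about the censoring is stated first.

**Theorem 1.** *Let $n$ and $p_1<\dots<p_m$ be arbitrary, and let $F$ and $H$ range independently over rich classes. If $\mathrm{MSE}(T)\le\mathrm{MSE}(\hat Q)$ for all such $F$ and $H$, then $T=\hat Q$ almost everywhere. In particular, $\hat Q$ is admissible.*

Thus a smoothed estimator that differs from $\hat Q$ on a set of positive measure, however its bandwidth is selected, is strictly worse for some pair of Weibull mixtures. The proof uses very uneven censoring distributions. The next theorem shows that this cannot be avoided.

Fix $K\ge1$ and intervals $I_1=[a_1,b_1)$ and $I_2=[a_2,b)$, where $0\le a_1<b_1<a_2<b<\infty$. Let $\mathcal H$ consist of all $H$ with
$$H(I_1)>0,\qquad K^{-1}\le H(I_2)/H(I_1)\le K .$$
Choose integers $1\le l<k<N$ such that
$$\frac{N-l+1}{N+1}\cdot\frac{N-k}{N-l}\;\le\; q\;<\;\min\Big\{\frac{N-k+1}{N},\ \frac{N-l+2}{N+2}\cdot\frac{N-k}{N-l}\Big\}. \tag{3.1}$$
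For the median one may take $(N,k,l)=(9,5,4)$.

Put $b^*=(3+16K^4/q^2)b$. Let $\mathcal E$ be the event that the first $n-2$ observations consist of $n-2-N$ values censored in $I_1$ and $N$ distinct failure times, of which $l$ lie in $(b_1,a_2)$, $k-l$ lie in $(2b,3b)$, and $N-k$ exceed $b^*$.

Set $\phi=0$ unless $\mathcal E$ occurs and the last two observations are both censored in $I_1\cup I_2$. In that case set
$$\phi=-q,\qquad \phi=(K+q/K)/2,\qquad\text{or}\qquad \phi=-1,$$
according as none, one or both of the two lie in $I_2$.

**Theorem 2.** *Let $m=1$. Integers satisfying (3.1) exist for every $p$. If $n\ge N+2$, the estimator $T=\hat Q+qb\,\phi/(16K^4)$ satisfies $\mathrm{MSE}(T)\le\mathrm{MSE}(\hat Q)$ for every $F$ on $[0,\infty)$ and every $H\in\mathcal H$. The inequality is strict if $F$ has a positive density on $(0,\infty)$ and $H(b^*)<1$.*

A class $\mathcal H$ of this form is available whenever the censoring hazard is known to lie between two given positive constants on some initial interval. Exponential censoring with a known positive lower bound on its mean is also covered.

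The correction in Theorem 2 acts on a rare event. When $H$ is known, as it is when withdrawals are randomized by design, a correction can act on typical samples. Let $F$ and $H$ be continuous. From the first $n-1$ observations alone, compute the numbers at risk $Y$ and the products
$$\hat S(t)=\prod_{u\le t}\Big(1-\frac1{Y(u)}\Big),\qquad \Pi(t)=\prod_{u\le t}\frac{Y(u)^2}{Y(u)^2-1},$$
both taken over failure times $u$. Among these failure times, let

- $x$ be the first with $\hat S(x)\le q$;
- $y$ be the next one after $x$;
- $s$ be the first one before $x$ with $\hat S(x)\Pi(s)>q$.

If any of the three does not exist, put $A=0$ and $T=\hat Q$. Otherwise put $s'=(s+x)/2$ and
$$A=\frac q4\,H(s)G(x)\min\{(y-x)[H(s')-H(s)],\ s'-s\},$$
$$\phi=1-\frac{\Delta_n1\{X_n\le s\}}{G(X_n)}-\frac{1\{X_n>s\}}{G(s)}+\frac{H(s)}2\Big(p-\frac{\Delta_n1\{X_n\le x\}}{G(X_n)}\Big),$$
$$T=\hat Q+AG(x)\phi/4. \tag{3.2}$$
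Weighting by $1/G$ is the device of Koul, Susarla and Van Ryzin (1981), and adding a term of mean zero is in the spirit of Robins and Rotnitzky (1992).

**Theorem 3.** *Let $m=1$, and let $H$ be known and continuous.*

*(i) For every $n$ and every continuous $F$, the estimator (3.2) satisfies*
$$\mathrm{MSE}(T)\le\mathrm{MSE}(\hat Q)-EA^2/4 .$$

*(ii) If $F$ and $H$ have positive continuous densities on $(0,t_0)$ for some $t_0>\xi$, then $\liminf_n n^2EA^2>0$.*

Part (ii) covers all the Weibull and exponential models simulated by Padgett and Thombs (1988). It is not claimed that $n^{-2}$ is the largest order of gain compatible with never being worse.

## 4. COMPLETE AND TYPE II CENSORED SAMPLES

Without censoring, $\hat Q_j$ is the order statistic $X_{(k_j)}$, where $k_j=\lceil np_j\rceil$. Suppose three levels satisfy
$$k_1\ge2,\qquad k_2\ge k_1+2,\qquad k_3\ge k_2+2,\qquad k_3\le n-1. \tag{4.1}$$
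This holds for any three fixed levels when $n$ is large, and for the quartiles when $n\ge7$.

For ordered values $V_1\le\dots\le V_{n-1}$ and $0<\eta<1$, define
$$R=V_{k_3-1}-V_{k_1},\qquad D_j=V_{k_j}-V_{k_j-1},\qquad w_j=\frac{R^2}{D_j+\eta R},$$
with $w_j=0$ if $R=0$. Let $w_j^{(i)}$ be computed from the sample with $X_{(i)}$ deleted, and put
$$T_j=X_{(k_j)}+\frac{\eta^2}{3n}\sum_{i=1}^n\big(p_j-1\{i<k_j\}\big)\,w_j^{(i)},\qquad j=1,2,3. \tag{4.2}$$
This estimator is location and scale equivariant. Roughly, it moves each sample quantile away from a very close neighboring observation.

**Theorem 4.** *Suppose there is no censoring.*

*(i) If $m\le2$, then $\hat Q$ is admissible over every rich class, for every $n$.*

*(ii) If $m=3$ and (4.1) holds, there is an $\eta>0$, depending only on $n,p_1,p_2,p_3$, such that the estimator (4.2) satisfies*
$$\mathrm{MSE}(T)\le\mathrm{MSE}(\hat Q)-\frac{\eta^2}{3}ER^2$$
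*for every distribution $F$ on the real line. Here $R$ is computed from $n-1$ observations, and $ER^2>0$ unless $F$ is degenerate.*

If $m>3$, the other coordinates may be left unchanged. Hence, for fixed levels and all large $n$, the sample quantiles are jointly admissible over a rich class if and only if $m\le2$. Sorting the $T_j$ cannot increase the loss, so the improved estimates may be taken nondecreasing in the level. The value of $\eta$ supplied by the proof is very small.

Both parts extend to a life test stopped at the $r$th failure, provided $r>k_m$. Every estimator available in such a test is also available from the complete sample, and (4.2) uses only the first $k_3+1$ order statistics.

## APPENDIX: PROOFS OF THEOREMS

The admissibility proofs pass to a finite experiment and then isolate samples by letting parameters approach the boundary at different rates. The second step adapts the idea behind the stepwise Bayes method (Hsuan, 1979; Brown, 1981; Meeden et al., 1989).

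**Proof of Theorem 1.** *Step 1.* The risk inequality extends to all $F$ and $H$ having densities of bounded support, provided each equation $F(t)=p_j$ has a unique solution. To see this, approximate both densities from the rich classes. The quantiles converge. The risk of $\hat Q$ converges because $0\le\hat Q_j\le\max_iX_i^0$. The risk of $T$ is lower semicontinuous, as is seen by truncating the loss.

Taking uniform distributions on long intervals now shows that $T$ is locally square integrable for each vector of censoring indicators.

*Step 2.* Fix a sample that has distinct positive times $z_1<\dots<z_n$ and is a Lebesgue point of $T$. Almost every sample is of this kind.

Starting at each $z_a$, lay down $2n+2$ adjacent cells of small length $\epsilon$. These are alternately failure cells and censoring cells, and they form $n+1$ *blocks*, each a failure cell followed by a censoring cell. Number all $B=n(n+1)$ blocks in time order, and add a terminal block at $z_{n+1}=z_n+1$.

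Let $F$ be a mixture of the uniform distributions on the failure cells, and $H$ a mixture of those on the censoring cells. Denote their discrete hazards in block $i\le B$ by $\lambda_i,\mu_i\in(0,1)$, and put the remaining masses in the terminal block. Call $\lambda$ *regular* if no cumulative cell probability of $F$ equals any $p_j$.

Let $\omega$ list the cells occupied by the $n$ observations. Given $\omega$, the observations are independent and uniform on their cells, whatever $\lambda$ and $\mu$ are. Hence $t_\epsilon(\omega)=E(T\mid\omega)$ does not depend on these parameters. The risk inequality at one regular parameter shows that $t_\epsilon(\omega)$ is bounded as $\epsilon\to0$. Along a subsequence it converges, for every $\omega$, to some $t(\omega)$.

As $\epsilon\to0$, the true quantiles tend to a vector $\xi(\lambda)$ and the PL quantiles tend to a vector $\hat\xi(\omega)$. Both have nondecreasing coordinates in $\{z_1,\dots,z_{n+1}\}$, and $\hat\xi(\omega)$ depends only on the cell counts. Put $\mathcal D=\{\omega:t(\omega)\ne\hat\xi(\omega)\}$. Jensen's inequality gives, for every regular $\lambda$ and every $\mu$,
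$$\sum_{\omega\in\mathcal D}P(\omega)\,\ell(\omega,\lambda)\le0,\qquad \ell(\omega,\lambda)=|t(\omega)-\xi(\lambda)|^2-|\hat\xi(\omega)-\xi(\lambda)|^2. \tag{A.1}$$

It is enough to prove that $\mathcal D$ is empty. Indeed, let $\omega_0$ place each observation of the fixed sample in the first cell of the appropriate type at its own time. By the Lebesgue point property, $t(\omega_0)$ is the value of $T$ at that sample, while $\hat\xi(\omega_0)$ is the value of $\hat Q$.

*Step 3.* Suppose $\mathcal D$ is not empty. Let $d_i$ and $c_i$ count the failures and censorings in block $i$, and put $y_1=n$, $y_{i+1}=y_i-d_i-c_i$. Then
$$P(\omega)=\prod_{i=1}^B\lambda_i^{d_i}(1-\lambda_i)^{y_i-d_i}\mu_i^{c_i}(1-\mu_i)^{y_{i+1}} .$$
Put $e_i=(n+1)^{B-i}$. On vectors with entries in $\{0,\dots,n\}$, the map $v\mapsto\sum e_iv_i$ is strictly increasing in the lexicographic order.

Let $\mathcal D'$ be the part of $\mathcal D$ on which $(y_2,\dots,y_{B+1})$ is lexicographically least. Take $1-\mu_i=\gamma^{e_i}$ in (A.1), divide by the lowest power of $\gamma$, and let $\gamma\to0$. After a common positive factor is removed, this gives
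$$\sum_{\omega\in\mathcal D'}\ \prod_i\Big(\frac{\lambda_i}{1-\lambda_i}\Big)^{d_i}\ell(\omega,\lambda)\le0\qquad\text{for every regular }\lambda. \tag{A.2}$$

All members of $\mathcal D'$ occupy the same blocks, at most $n$ in number. So at each $z_a$, $a\le n$, we can select a block that none of them occupies. The hazards of the selected blocks affect the true quantiles but do not enter the products in (A.2).

Let $\mathcal D''$ be the part of $\mathcal D'$ on which $(d_1,\dots,d_B)$ is lexicographically least. Its members have the same cell counts, and hence a common value $\xi^*$ of $\hat\xi$. Since $\xi^*$ has nondecreasing coordinates, there are numbers $0=\pi_0<\pi_1<\dots<\pi_n<1$, none equal to any $p_j$, such that $\pi_a>p_j$ exactly when $\xi_j^*\le z_a$.

Give the selected block at $z_a$ the hazard $(\pi_a-\pi_{a-1})/(1-\pi_{a-1})$. In every other block take $\lambda_i/(1-\lambda_i)=\beta^{e_i}$. For small $\beta$, this $\lambda$ is regular and $\xi(\lambda)=\xi^*$. Dividing (A.2) by the lowest power of $\beta$ and letting $\beta\to0$ gives
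$$\sum_{\omega\in\mathcal D''}|t(\omega)-\hat\xi(\omega)|^2\le0,$$
which contradicts the definition of $\mathcal D$. ///

**Proof of Theorem 2.** We first solve (3.1). Let $c=\min(p,q)/2$. For large $k$, choose $N$ so that $d=k-Np$ lies in $[c,c+p)$. Then $d<1$, so $(N-k+1)/N>q$.

Choose $l$ with $ql/(N-l)=0.6d+o(1)$ as $k\to\infty$. Since $0.6c\le0.6d\le0.9p$, eventually $1\le l<k<N$. For $i=1,2$,
$$\frac{N-l+i}{N+i}\cdot\frac{N-k}{N-l}=\frac{N-k}{N}\Big(1+\frac{il}{(N+i)(N-l)}\Big)=q+\frac{(0.6i-1)d+o(1)}{N}.$$
Thus (3.1) holds for large $k$.

Next put $\alpha_i=\int_{I_i}S\,dH$, the probability of being censored in $I_i$. Since $S$ is nonincreasing, $\alpha_2\le K\alpha_1$. If $\alpha_1=0$, then $\phi=0$ almost surely. Otherwise let $\rho=\alpha_2/\alpha_1\in[0,K]$. If $\xi\ge b$, then $S>q$ on $I_2$, and so $\rho\ge q/K$. Therefore
$$\rho<q/K\quad\text{implies}\quad\xi<b. \tag{A.3}$$

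Condition on the first $n-2$ observations, suppose $\mathcal E$ occurs, and let $x\in(2b,3b)$ be their $k$th failure time. Suppose the last two observations are censored in $I_1\cup I_2$, with $i$ of them in $I_2$. The PL curve is at least $(N-k+1)/N$ before $x$, and at $x$ it equals
$$\frac{N-l+i}{N+i}\cdot\frac{N-k}{N-l}.$$
By (3.1), $\hat Q=x$ for $i=0,1$. For $i=2$, $\hat Q$ is a failure time $y>b^*$ determined by the conditioning. Writing $E'$ for conditional expectation,
$$E'\phi(\hat Q-\xi)=\alpha_1^2\{g(\rho)(x-\xi)-\rho^2(y-x)\},\qquad g(\rho)=(\rho-q/K)(K-\rho).$$

If $\rho<q/(2K)$, then $g(\rho)\le-q/4$, and $x-\xi>b$ by (A.3).

If $\rho\ge q/(2K)$, then $\rho^2(y-x)\ge4K^2b$. Also $g(\rho)(x-\xi)\le3K^2b$. For $g(\rho)\ge0$ this follows from $\xi\ge0$, and for $g(\rho)<0$ it follows from (A.3).

In both cases $E'\phi(\hat Q-\xi)\le-\alpha_1^2qb/4$. Moreover $E'\phi^2\le K^2(\alpha_1+\alpha_2)^2\le4K^4\alpha_1^2$. Hence (2.1) gives
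$$\mathrm{MSE}(T)\le\mathrm{MSE}(\hat Q)-\frac{q^2b^2}{64K^4}\,\alpha_1^2P(\mathcal E).$$
Under the last conditions of the theorem, $\alpha_1$ and $P(\mathcal E)$ are positive. ///

**Proof of Theorem 3(i).** Condition on the first $n-1$ observations and suppose that $s<x<y$ exist. Almost surely there are no ties and $G(x)>0$. We claim that
$$\hat Q\ge x\ \text{ always};\qquad \hat Q=x\ \text{ if }X_n<s;\qquad \hat Q\ge y\ \text{ if }X_n>s,\ \Delta_n=0. \tag{A.4}$$

If the last observation is censored or exceeds $x$, the full PL curve at $t\le x$ is $\hat S(t)\Pi(\min(t,X_n))$. In these cases (A.4) follows from the definitions of $x$, $y$ and $s$.

If it is a failure at $z<x$, the full curve on $[z,x]$ is $\hat S(t)J(z)$, where
$$J(z)=\Pi(z)\,Y(z)/\{Y(z)+1\}.$$
As $z$ increases, $J(z)$ is unchanged on passing a failure time and decreases on passing a censoring time. Hence
$$1>J(z)\ge\Pi(s)\frac{Y(x)}{Y(x)+1}>\Pi(s)\Big(1-\frac1{Y(x)}\Big).$$
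The full curve is therefore at most $q$ at $x$, and just before $x$ it exceeds $\hat S(x)\Pi(s)>q$. So $\hat Q=x$, which completes the proof of (A.4).

The first three terms of $\phi$ have total mean $1-F(s)-S(s)=0$. Thus $E'\phi=H(s)\{p-F(x)\}/2$. On $\{X_n>s\}$,
$$\phi\le1-1/G(s)+H(s)/2\le-H(s)/2.$$
Writing $\hat Q-\xi=(x-\xi)+(\hat Q-x)$ and using (A.4), we obtain
$$E'\phi(\hat Q-\xi)\le-\tfrac12H(s)\big[\{F(x)-p\}(x-\xi)+E'(\hat Q-x)\big].$$

Both terms in brackets are nonnegative. If $S(s')\ge q/2$, censoring in $(s,s']$ contributes at least $(q/2)\{H(s')-H(s)\}(y-x)$ to the second. If $S(s')<q/2$, then $\xi\le s'$ and $F(x)-p>q/2$, so the first is at least $(q/2)(s'-s)$. Hence
$$E'\phi(\hat Q-\xi)\le-A/G(x).$$
Since $|\phi|\le2/G(x)$, the conditional form of (2.1) bounds the change in risk by $-A^2/2+A^2/4$. ///

**Proof of Theorem 3(ii).** Put $L=SG$, $\sigma=1/L(\xi)$ and $v(t)=\int_0^tL^{-2}G\,dF$. The function $v$ is continuous and strictly increasing on $[0,\xi]$, and $v(\xi)\le\sigma-1$. Fix $0<t_1<t_2<\xi$, a closed interval $I\subset(v(t_1),v(t_2))$ of positive length, and an integer $r$ with $rv(t_1)>2\sigma$.

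Let $\tilde S$ be the PL curve of the first $n-1-r$ observations. Let $x_0$ be the failure time at which it first falls to $q$ or below, and let $x_1,x_2$ be the next two failure times. These exist with probability tending to one, and they converge in probability to $\xi$. With $\theta=n\log\{q/\tilde S(x_0)\}$, the sizes of the PL jumps give
$$0\le\theta\le\sigma+o_P(1),\qquad n\log\{q/\tilde S(x_1)\}=\theta+\sigma+o_P(1).$$
Near $\xi$ the lifetime hazard is bounded by a constant $C$, and at most $n$ items are at risk. Conditioning on the history up to $x_1$ therefore gives $P(x_2-x_1\ge1/n)\ge e^{-C}-o(1)$.

Suppose the next $r$ observations are censored at times $c_1,\dots,c_r<t_1$, and put $\Sigma=\sum v(c_i)$. Expanding the logarithms of the PL factors and applying the Glivenko–Cantelli theorem gives, uniformly in the $c_i$,
$$n\log\{\hat S(x_j)/\tilde S(x_j)\}=\Sigma+o_P(1),\quad j=0,1,$$
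$$n\log\Pi(t_j)=v(t_j)+o_P(1),\quad j=1,2.$$

The subprobability law of $\Sigma$ is fixed and has support $[0,rv(t_1)]$. So it gives mass at least some $c>0$ to every subinterval of $[0,2\sigma]$ of the same length as $I$. Given the first $n-1-r$ observations, outside an event of vanishing probability, it follows that $\theta+\sigma-\Sigma\in I$ with conditional probability at least $c$.

When this happens and the remainders are small, $x=x_1$, $y=x_2$ and $t_1<s\le t_2$. Consequently $nA$ exceeds a positive constant with probability bounded away from zero. ///

**Proof of Theorem 4(i).** Take $m=2$; for $m=1$ use the same argument with $k_2=k_1$. Apply Steps 1 and 2 of the proof of Theorem 1 with one failure cell at each of $z_1,\dots,z_n$ and no other cells. Then (A.1) holds with $P(\omega)=\prod\theta_a^{d_a}$, for every regular vector $\theta$ of positive cell probabilities. Suppose $\mathcal D$ is not empty, and write $N_a=d_1+\dots+d_a$.

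Start with $a=1$, $b=n$ and the set $\mathcal D$, and repeat the following operation.

- If some remaining $\omega$ has $N_a<k_1$, retain only those with the least $d_a$, discard cell $a$, and increase $a$ by one.
- Otherwise, if some remaining $\omega$ has $N_{b-1}\ge k_2$, retain only those with the least $d_b$, discard cell $b$, and decrease $b$ by one.
- Otherwise stop.

At every stage the remaining $\omega$ have the same counts in the discarded cells, and they satisfy $N_{a-1}<k_1$ and $N_b\ge k_2$. The procedure therefore stops with $a\le b$, and every remaining $\omega$ then has $\hat\xi(\omega)=(z_a,z_b)$. If $k_1=k_2$, then $a=b$.

Give cells $a,\dots,b$ fixed positive weights that form a regular distribution with quantiles $(z_a,z_b)$. Give the $i$th discarded cell the weight $\beta^{(n+1)^{n-i}}$, and normalize. For small $\beta$ the true quantiles are still $(z_a,z_b)$. The remaining $\omega$ are exactly the members of $\mathcal D$ with the lowest power of $\beta$. Letting $\beta\to0$ in (A.1) forces $t=\hat\xi$ on them, a contradiction. ///

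The proof of part (ii) uses the following lemma. It says that close pairs of observations are too frequent, under any distribution, for the reciprocal of their distance to be integrable.

**Lemma.** *Let $Y,Y'$ be independent and identically distributed with $Y\ge r>0$, and let $M=\min(Y,Y')$. For $0<\eta<1$,*
$$E\frac{M^3}{|Y-Y'|+\eta M}\ge\frac3{32}\,r^2\log(1/\eta).$$

**Proof.** For $l\ge0$, put $L=2^lr$ and $\nu_l=P(L\le Y<2L)$. When both variables lie in $[L,2L)$, the integrand is at least
$$\frac{L^3}{|Y-Y'|+\eta L}=L^2\int_0^\infty\frac{1\{|Y-Y'|\le sL\}}{(s+\eta)^2}\,ds.$$
For $s\le1$, divide $[L,2L)$ into at most $2/s$ intervals of length at most $sL$. By the Cauchy–Schwarz inequality, the two variables fall in a common interval with probability at least $s\nu_l^2/2$.

Integration over $\eta\le s\le1$ shows that this range of values contributes at least $4^lr^2\nu_l^2\log(1/\eta)/8$. Finally,
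$$\sum_l4^l\nu_l^2\ge\Big(\sum_l\nu_l\Big)^2\Big/\sum_l4^{-l}=3/4.\qquad ///$$

**Proof of Theorem 4(ii).** Represent the sample as the images under $Q$ of $n$ independent uniform variables. Call the last of these $W$, let $W_1<\dots<W_{n-1}$ be the others in order, and put $V_i=Q(W_i)$. Define
$$\phi_j=(p_j-1\{W<W_{k_j-1}\})\,w_j,\qquad \Gamma_j=(W_{k_j-1}-p_j)(V_{k_j-1}-\xi_j).$$
Since $Q$ is nondecreasing, $\Gamma_j\ge0$. The estimator (4.2) is the average of $\hat Q+\eta^2\phi/3$ over the $n$ choices of the last observation. By convexity, it suffices to bound the risk of $\hat Q+\eta^2\phi/3$.

We have $ER^2<\infty$ because $0\le R\le\hat Q_3-\hat Q_1$. Also $V_{k_j-1}\le\hat Q_j\le V_{k_j}$, $w_jD_j\le R^2$ and $w_j\le R/\eta$. Integrating first over $W$ gives
$$E\langle\phi,\hat Q-\xi\rangle\le-\sum_jEw_j\Gamma_j+3ER^2,\qquad E|\phi|^2\le3ER^2/\eta^2. \tag{A.5}$$

Below, $c$ and $C$ denote positive constants depending only on $n,p_1,p_2,p_3$. We shall prove that
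$$\sum_jEw_j\Gamma_j\ge c\log(1/\eta)\,ER^2\qquad\text{for every }F. \tag{A.6}$$
Choosing $\eta$ so that $c\log(1/\eta)\ge4$, and substituting (A.5) into (2.1), then proves the theorem.

*The upper side.* Let $j\in\{2,3\}$ and $p_j<u<v<1$. Consider the event that $k_j-2$ of the $W_i$ lie below $p_j$, two lie in $(u,v)$, and the rest lie above $v$. Its probability is at least $c(v-u)^2(1-v)^{n-1-k_j}$. Given the event, $W_{k_j-1}$ and $W_{k_j}$ are the ordered values of two independent uniform variables on $(u,v)$.

On this event put $M=V_{k_j-1}-\xi_j$. Since $k_1\le k_j-2$, we have $V_{k_1}\le\xi_j$, and so $R\ge M$. Also $\Gamma_j\ge(u-p_j)M$, and $w_j$ is increasing in $R$. By the Lemma, the event contributes to $Ew_j\Gamma_j$ at least
$$c\log(1/\eta)\,(u-p_j)(v-u)^2(1-v)^{n-1-k_j}\{Q(u)-\xi_j\}^2. \tag{A.7}$$
This bound is trivial if $Q(u)=\xi_j$.

Put $u_l=1-2^{-l}(1-p_3)$. Taking $j=2$ and $(u,v)=(u_0,u_1)$ in (A.7) gives
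$$Ew_2\Gamma_2\ge c\log(1/\eta)(\xi_3-\xi_2)^2. \tag{A.8}$$
For $j=3$, the events with $(u,v)=(u_l,u_{l+1})$, $l\ge1$, are disjoint. Hence
$$Ew_3\Gamma_3\ge c\log(1/\eta)\sum_{l\ge1}2^{-l(n+1-k_3)}\{Q(u_l)-\xi_3\}^2 .$$
The event $W_{k_3-1}>u_{l-1}$ requires $n+1-k_3$ points above $u_{l-1}$, so its probability is at most $C2^{-l(n+1-k_3)}$. Splitting according to the interval $(u_{l-1},u_l]$ that contains $W_{k_3-1}$, we obtain
$$Ew_3\Gamma_3\ge c\log(1/\eta)\,E(V_{k_3-1}-\xi_3)_+^2. \tag{A.9}$$

*The lower side.* Let $j\in\{1,2\}$ and $0<v<u<p_j$. Use the event that $k_j-2$ of the $W_i$ lie below $v$, two lie in $(v,u)$, and the rest lie above $p_j$. Put $M=\xi_j-V_{k_j}$. Since $k_3-1\ge k_j+1$, again $R\ge M$, and $\Gamma_j\ge(p_j-u)M$. By the Lemma, the contribution is at least
$$c\log(1/\eta)\,(p_j-u)(u-v)^2v^{k_j-2}\{\xi_j-Q(u)\}^2 .$$
Take $u=2^{-l}p_1$ and $v=u/2$, with $l=0$ for $j=2$ and with all $l\ge1$ for $j=1$. Since $P(W_{k_1}<2^{1-l}p_1)\le C2^{-lk_1}$, the same summation gives
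$$Ew_2\Gamma_2\ge c\log(1/\eta)(\xi_2-\xi_1)^2,\qquad Ew_1\Gamma_1\ge c\log(1/\eta)\,E(\xi_1-V_{k_1})_+^2. \tag{A.10}$$

Finally,
$$R\le(V_{k_3-1}-\xi_3)_++(\xi_3-\xi_2)+(\xi_2-\xi_1)+(\xi_1-V_{k_1})_+ ,$$
so $R^2$ is at most four times the sum of the four squares. Together with (A.8)–(A.10), this proves (A.6). ///
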